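# A WORST-CASE LOWER BOUND FOR JOINT DIAGONALIZATION OF PRESCRIBED CUMULANT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many fourth-order cumulant matrices Joint Diagonalization (JD) needs in Independent Component Analysis (ICA), when the linear combinations of cumulant slices are fixed before the mixing matrix is. We prove that a single orthogonal similarity gives each of $N$ arbitrary real symmetric $n\times n$ matrices a constant diagonal outside a common set of $O(N\log 2N)$ positions. Hence, for any $N$ prescribed combinations, there is a noise-free orthogonal mixture in which all but $O(N\log 2N)$ sources have identical diagonal profiles. We also show that a rule which sees only these matrices recovers only $O(N\log n)$ sources in the worst case, even approximately. For $N<2n$, an example shows that both bounds are optimal up to the logarithmic factors. The proof rests on a sensitivity analysis of the flow that *maximizes* the usual off-diagonal cost function.

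**Key words.** Joint Diagonalization, Independent Component Analysis, Modulus of Uniqueness, Cumulant Matrices, Hollow Matrices, Gradient Flows

**AMS subject classifications.** 15A21, 15A60, 15A69, 60B20

## 1. Introduction and a case study.

In exact joint diagonalization one observes $N$ matrices $C_i=A\Lambda_iA^T$ of size $n\times n$, with $\Lambda_i$ diagonal, and looks for $A$. The $j$th diagonal entries of the $\Lambda_i$ form a vector, the *profile* of source $j$. Let $\rho_{jl}$ be the cosine of the angle between profiles $j$ and $l$. Afsari [1] calls $|\rho|=\max_{j\ne l}|\rho_{jl}|$ the modulus of uniqueness. He shows that $A$ is essentially unique exactly when $|\rho|<1$, and that $|\rho|$ also governs the sensitivity to noise.

The same paper contains three findings on the number of matrices. Two matrices generically suffice for uniqueness. Sphere packing suggests that $O(\log n)$ matrices suffice for good conditioning, unless the profiles have some unfavorable structure. The identifiability theorem for ICA [1, Theorem 2.4], on the other hand, uses all the slices of a cumulant tensor. We ask how far the last number can be reduced toward the first two, and how much is lost when too few matrices are used.

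### 1.1. A case study: ICA with prescribed cumulant matrices.

Let $\mathbf x=A\mathbf s$. As we seek a lower bound, we make favorable assumptions. The matrix $A=[a_1,\dots,a_n]$ is orthogonal. The sources are independent, with unit variance and the same known fourth cumulant $\kappa\neq0$. All statistics are exact, so the covariance is $C_0=I$.

Fix symmetric *weight matrices* $M_1,\dots,M_N$. The corresponding cumulant matrices [5] are

$$C_i=\sum_{p,q}[M_i]_{pq}\,\mathcal C^4_{\mathbf x}(p,q,:,:)=\kappa\sum_{j=1}^n(a_j^TM_ia_j)\,a_ja_j^T .\tag{1.1}$$

This covers every selection of slices and every linear compression of the set of slices. Up to the factor $\kappa$, the profile of source $j$ is $\lambda(a_j)$, where

$$\lambda(a)=(a^TM_1a,\dots,a^TM_Na).$$

If all $n^2$ slices are used, then $\rho_{jl}=(a_j^Ta_l)^2=0$. Any difficulty is therefore caused by the compression alone.

### 1.2. Scope and organization of the paper.

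We show that, whatever the weights, some orthogonal $A$ gives the same profile to all but $O(N\log 2N)$ sources. The number of exceptions does not depend on $n$. Thus a prescribed family of $O(\log n)$ matrices can leave all but $O(\log n\log\log n)$ sources completely mixed. Exploiting the structure of (1.1) by some method other than JD does not help much. These are worst-case statements about fixed weights. They do not cover weights computed from the data, as in [5].

The underlying matrix problem is to equalize several diagonals at once. Fillmore [8] does this for one matrix with no exceptional entries. Damm and Faßbender [7] do it for two real matrices with two exceptional entries. For $N$ Hermitian matrices, Tverberg's theorem gives a subspace of dimension about $n/N^2$ on which all of them are scalar [9, 11]. That is a stronger property, for far fewer vectors. Whether some *two* vectors share a profile is the injectivity question of generalized phase retrieval [16].

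Closest to our method is the work of Barvinok and Rudelson [3], from which we take the parameter $\eta$ of Definition 2.5. They find one nonzero common zero of $N$ traceless quadratic forms when $\eta\le c/N$. We need an entire orthonormal basis of common zeros, and then have to remove the hypothesis on $\eta$. For $N\ge3$ arbitrary real symmetric matrices, we know of no published bound on the number of exceptions that is independent of $n$.

Section 2 states the results and proves a weaker elementary bound. Section 3 collects probabilistic tools, and Section 4 analyzes the flow. Section 5 reduces arbitrary weights to the setting of Section 4. Section 6 contains two examples.

### 1.3. Notations.

All matrices are real, and $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The operator norm of a linear map between Euclidean spaces is $\|\cdot\|_2$, and $^*$ denotes the adjoint. The rows of $\Theta$ and $Q$ are $\theta_j^T$ and $q_j^T$.

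The group $\mathrm{SO}(n)$ carries Haar probability measure, and its tangent spaces $\{X\Theta:X^T=-X\}$ carry the Frobenius norm. The orthogonal projection onto a subspace $W$ is $\Pi_W$. For a space $\mathcal L$ of symmetric matrices, $\mathcal L|_W=U^T\mathcal LU$, where the columns of $U$ are an orthonormal basis of $W$.

The letters $K$ and $c$ denote positive absolute constants that may change from line to line, and $x\lesssim y$ means $x\le Ky$.

## 2. Non-uniqueness for prescribed cumulant matrices.

**DEFINITION 2.1.** *Let $d(n,N)$ be the least $d$ with the following property: for any symmetric $n\times n$ matrices $M_1,\dots,M_N$, there are $n-d$ orthonormal vectors on which $\lambda$ takes the same value.*

**THEOREM 2.2.** *For all $n,N\ge1$,*

$$\min\{n,\lceil N/2\rceil\}-1\le d(n,N)\le KN\log 2N .$$

Complete the $k=n-d(n,N)$ vectors to an orthogonal matrix $A$. For the set $\{C_0,\dots,C_N\}$ we then have $\rho_{jl}=1$ for all distinct $j,l\le k$. Moreover, $(Q\oplus I)A^T$ is an exact joint diagonalizer for every orthogonal $k\times k$ matrix $Q$.

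The second result applies to every method based on these matrices. If an un-mixing matrix $B$ has unit rows, then $[BA]_{lj}^2$ is the share of source $j$ in the power of output $l$. Put

$$\operatorname{Sep}(BA)=\sum_{j=1}^n\max_l\,[BA]_{lj}^2 .$$

Perfect separation gives $\operatorname{Sep}(BA)=n$.

**THEOREM 2.3.** *Let $n\ge2$ and $N\ge 1$. Fix the weights in (1.1), and fix any rule that assigns to $(C_0,\dots,C_N)$ an $n\times n$ matrix $B$ with unit rows. Then, for some orthogonal $A$,*

$$\operatorname{Sep}(BA)\le KN\log n .$$

In particular, at most $2KN\log n$ sources supply half or more of the power of some output.

### 2.1. An elementary bound.

A quadratic bound with explicit constants follows from a minimization argument, in the spirit of Roudneff's proof of Tverberg's theorem [14].

**PROPOSITION 2.4.** $d(n,N)\le N^2+N+1$.

*Proof.* We may assume $k=n-N^2-N-1\ge1$. Minimize $\sum_j\|\lambda(a_j)-\bar\lambda\|^2$ over orthonormal $a_1,\dots,a_k$ and $\bar\lambda\in\mathbb R^N$. At the minimum, the vectors $y_j=\lambda(a_j)-\bar\lambda$ sum to zero.

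Suppose they are not all zero. By Carathéodory's theorem, $0$ is a convex combination of nonzero vectors $y_j$, $j\in\mathcal J$, with $|\mathcal J|\le N+1$. Choose a unit vector $z$ orthogonal to $a_1,\dots,a_k$ and to all $M_ia_j$ with $j\in\mathcal J$. For $j\in\mathcal J$,

$$\lambda(a_j\cos t+z\sin t)=\lambda(a_j)\cos^2t+\lambda(z)\sin^2t .$$

Minimality gives $y_j^T(\lambda(z)-\bar\lambda)\ge\|y_j\|^2>0$. Taking the convex combination gives $0>0$. □

### 2.2. The leverage of a matrix space.

**DEFINITION 2.5** (cf. [3]). *For a space $\mathcal L$ of symmetric matrices with orthonormal basis $F_1,\dots,F_N$, let $S(\mathcal L)=\sum_iF_i^2$. We call $\eta(\mathcal L)=\|S(\mathcal L)\|_2$ the leverage of $\mathcal L$.*

The matrix $S(\mathcal L)$ does not depend on the basis. It increases with $\mathcal L$ in the semidefinite order, and its trace is $\dim\mathcal L$. Diagonalizing a Gram matrix shows that, for symmetric $X_i$ and $b>0$,

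$$\Big\|\sum_iu_iX_i\Big\|_F^2\ge b\|u\|^2\ \text{ for all }u\quad\Longrightarrow\quad S(\operatorname{span}\{X_i\})\preceq b^{-1}\sum_iX_i^2 .\tag{2.1}$$

## 3. Probabilistic tools.

Let $g,g'$ be standard Gaussian vectors in Euclidean spaces. We use three standard facts; see [10] and, for the third, [15, Theorem 4.1.1].

**(G1)** For a linear map $T$ and a seminorm $p$ on its target, $\mathbb E\,p(Tg)\le\|T\|_2\,\mathbb E\,p(g')$.

**(G2)** For $L$-Lipschitz functions $f_1,\dots,f_m$, we have $\mathbb E\max_jf_j(g)\le\max_j\mathbb Ef_j(g)+L\sqrt{2\log m}$.

**(G3)** If the entries of a $d_1\times d_2$ matrix $X$ are centered and jointly Gaussian, then $\mathbb E\|X\|_2\le\sqrt{2v\log(d_1+d_2)}$, where $v=\max\{\|\mathbb EXX^T\|_2,\|\mathbb EX^TX\|_2\}$.

Applied to a block diagonal matrix, (G3) also bounds a maximum of norms. A standard Gaussian $n\times n$ matrix $G$ satisfies $\mathbb E\|G\|_2\le2\sqrt n$.

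Let $n\ge3$, let $\Theta$ be Haar distributed, and let $F$ be symmetric and traceless. The entries of $\Theta F\Theta^T$ are centered, and for $j\ne l$,

$$\mathbb E(\theta_j^TF\theta_j)^2=\frac{2\|F\|_F^2}{n(n+2)},\qquad \mathbb E(\theta_j^TF\theta_l)^2=\frac{\|F\|_F^2}{(n-1)(n+2)} .\tag{3.1}$$

The first formula is the usual fourth moment on the sphere. The second follows because the squared entries sum to $\|F\|_F^2$.

### 3.1. A Poincaré inequality on SO(n).

The next lemma is a group version of the Maurey–Pisier inequality [13]. Its last step is a comparison of the kind used in [12].

**LEMMA 3.1.** *Let $n\geq 3$, and let $f$ be a Lipschitz map from $\mathrm{SO}(n)$ to a finite-dimensional space with a seminorm $p$. Given $\Theta$, let $Q$ be a standard Gaussian tangent vector at $\Theta$. Then*

$$\mathbb E\,p(f-\mathbb Ef)\lesssim n^{-1/2}\,\mathbb E\,p(Df(\Theta)[Q]).$$

*In particular, $\mathbb E|f-\mathbb Ef|\lesssim n^{-1/2}\mathbb E\|\nabla f\|_F$ for real-valued $f$.*

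*Proof.* For skew-symmetric $X$, put $\tilde p(X)=\mathbb E\,p(Df(\Theta)[X\Theta])$. Let $\bar p(X)$ be the average of $\tilde p(UXU^T)$ over $U\in\mathrm O(n)$.

Choose a random skew-symmetric $X$, independent of $\Theta$, such that $\|X\|_2\le\pi$ and $e^X$ is Haar distributed. We may take its law to be invariant under conjugation by $\mathrm O(n)$. The matrix $e^X\Theta$ is an independent copy of $\Theta$. For fixed $X$ and $s$, the matrix $e^{sX}\Theta$ is Haar distributed, so $f$ is almost surely differentiable there. Jensen's inequality and integration over $s\in[0,1]$ give

$$\mathbb E\,p(f-\mathbb Ef)\le\mathbb E\,p(f(e^X\Theta)-f(\Theta))\le\mathbb E\,\bar p(X).$$

A skew-symmetric matrix is determined up to conjugation by the vector $x\in\mathbb R^h$ of its rotation speeds, where $h=\lfloor n/2\rfloor$. As a function of $x$, the seminorm $\bar p$ is invariant under permutations and sign changes. Hence

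$$h^{-1}\|x\|_1\,\bar p(\mathbf 1)\le\bar p(x)\le\|x\|_\infty\,\bar p(\mathbf 1).$$

Thus $\mathbb E\bar p(X)\le\pi\bar p(\mathbf 1)$. For a standard Gaussian skew-symmetric matrix $X'$, the Cauchy–Schwarz inequality gives $\mathbb E\|x\|_1\ge(\mathbb E\|x\|)^2/\mathbb E\|x\|_\infty\ge cn^{3/2}$. Therefore $\bar p(\mathbf 1)\lesssim n^{-1/2}\mathbb E\bar p(X')=n^{-1/2}\mathbb E\tilde p(X')$. □

### 3.2. A norm bound for tall Gaussian matrices.

We need one estimate without the logarithm of (G3). General estimates of this type appear in [2]. The following direct argument gives the range of parameters that we require.

**LEMMA 3.2.** *Let $0<\eta\log2N\le2$. Let $\mathcal X$ be the class of finite sums $X=\sum_ag_aX_a$, with $N$ columns and any number of rows, such that*

$$\|\mathbb EX^TX\|_2\le1,\qquad\|\mathbb EXX^T\|_2\le\eta,\qquad\Big\|\sum_az_aX_a\Big\|_F^2\le\eta\|z\|^2\ \text{ for all }z.$$

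*For $X\in\mathcal X$, let $\hat X$ be the vertical stack of the matrices $\eta^{-1/2}X^TX_a$. Then $\hat X\in\mathcal X$ and $\mathbb E\|X\|_2\le9$.*

*Proof.* Write $X(z)=\sum_az_aX_a$. The first and third conditions for $\hat X$ follow from

$$\sum_aX_a^T(\mathbb EXX^T)X_a\preceq\eta I,\qquad\sum_a\|X(z)^TX_a\|_F^2\le\eta\|X(z)\|_F^2\le\eta^2\|z\|^2 .$$

For the second, take families $u=(u_a)$ and $u'=(u'_b)$ of vectors in $\mathbb R^N$. Put $z_i=(u_{ai})_a$ and $z'_k=(u'_{bk})_b$. By the Cauchy–Schwarz inequality,

$$\sum_{a,b}\langle X_bu_a,X_au'_b\rangle=\sum_{i,k}\langle X(z'_k)e_i,X(z_i)e_k\rangle\le\eta\|u\|\|u'\| .$$

Maximizing over $u'$ gives $\mathbb E\|\hat X^Tu\|^2=\eta^{-1}\sum_b\|\sum_aX_a^TX_bu_a\|^2\le\eta\|u\|^2$. So $\hat X\in\mathcal X$.

Now let $s^2=\sup_{\mathcal X}\mathbb E\|X\|_2^2$, which is at most $N$. Let $X'$ be an independent copy of $X$. Jensen's inequality and a rotation of $(X,X')$ by $45^\circ$ give

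$$\mathbb E\|X\|_2^2\le1+\mathbb E\|X^TX-X'^TX'\|_2\le1+2\,\mathbb E\|X^TX'\|_2 .$$

Conditionally on $X$, (G3) applies to the $N\times N$ matrix $X^TX'$ with $v\le\eta\max\{\|X\|_2^2,\|\hat X\|_2^2\}$. Hence $s^2\le1+8s$, and $s\le9$. □

## 4. Sensitivity analysis of an ascent flow.

In this section $\mathcal L$ is a nonzero space of traceless symmetric matrices, with orthonormal basis $F_1,\dots,F_N$. We fix

$$\eta\ge\max\Big\{\eta(\mathcal L),\frac{\log n}{n}\Big\},\qquad\varepsilon=\sqrt{\eta\log n},\tag{4.1}$$

and assume that $\varepsilon$ is below a small absolute constant. Then $n$ is large and $1\le N\le n\eta\le n$.

The usual cost function for orthogonal JD [5, 1] is

$$J_1(\Theta)=\sum_i\|\Theta F_i\Theta^T-\operatorname{diag}(\Theta F_i\Theta^T)\|_F^2 .$$

We show that gradient *ascent* from a random point removes all the diagonals. The argument is a bootstrap. While the trajectory stays in a good region, it is insensitive to its starting point. Lemma 3.1 turns this insensitivity into concentration, and concentration keeps the trajectory in the good region.

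### 4.1. The flow.

For $u\in\mathbb R^N$ and $p\in\mathbb R^n$, let

$$F(u)=\sum_iu_iF_i,\qquad\Phi(p)=[F_1p,\dots,F_Np].$$

Then $\Phi(p)u=F(u)p$ and $\|\Phi(p)\|_F\le\sqrt\eta\|p\|$. Consequently $\|F(u)\|_2\le\sqrt\eta\|u\|$.

Let $\mathcal Y=(\mathbb R^N)^n$, and let $\mathcal Y_0=\{y\in\mathcal Y:\sum_jy_j=0\}$. The scaled diagonals form the residual $r(\Theta)\in\mathcal Y_0$, given by

$$r(\Theta)_j=\sqrt n\,\Phi(\theta_j)^T\theta_j .$$

Thus $J_1=N-\|r\|^2/n$. Let $H(y,Q)$ be the matrix with rows $\sqrt n\,(F(y_j)q_j)^T$, and put

$$P_\Theta y=H(y,\Theta)-\Theta H(y,\Theta)^T\Theta .$$

This matrix is tangent at $\Theta$. For tangent $Q$ and any matrix $X$, we have $\langle X-\Theta X^T\Theta,Q\rangle=2\langle X,Q\rangle$. It follows that $Dr(\Theta)[Q]=P_\Theta^*Q$. Our flow is

$$\dot\Theta=\frac n2\nabla J_1(\Theta)=-P_\Theta\,r(\Theta).\tag{4.2}$$

We use two auxiliary norms,

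$$|y|_\flat=\sqrt n\max_j\|F(y_j)\|_2,\qquad|Q|_\sharp=\|Q\|_2+\sqrt n\max_j\|\Phi(q_j)\|_2 .$$

They satisfy

$$\|H(y,Q)\|_F\le\min\{|y|_\flat\|Q\|_F,\ \|y\|\,|Q|_\sharp\},\qquad|y|_\flat\le\sqrt{n\eta}\,\|y\|,\qquad|Q|_\sharp\le2\sqrt{n\eta}\,\|Q\|_F .\tag{4.3}$$

The derivative of $P_\Theta$ in an arbitrary direction $Q$ is

$$P'_\Theta[Q]y=H(y,Q)-\Theta H(y,Q)^T\Theta-QH(y,\Theta)^T\Theta-\Theta H(y,\Theta)^TQ .$$

For orthogonal $\Theta$ and $\tilde\Theta$, estimating term by term gives

$$\begin{gathered}\|P_\Theta\|_2\le2|\Theta|_\sharp,\qquad\|P_\Theta-P_{\tilde\Theta}\|_2\le4|\tilde\Theta|_\sharp|\Theta-\tilde\Theta|_\sharp,\qquad\|P'_\Theta[Q]\|_2\le4|\Theta|_\sharp|Q|_\sharp,\\ \|P'_\Theta[Q]y\|_F\le2\big(|y|_\flat+\|H(y,\Theta)\|_2\big)\|Q\|_F .\end{gathered}\tag{4.4}$$

Let $\gamma\in\mathcal Y$ and $G\in\mathbb R^{n\times n}$ be standard Gaussian. For fixed orthogonal $\Theta$, the matrix $H=H(\gamma,\Theta)$ satisfies

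$$\mathbb EHH^T=n\operatorname{diag}(\Theta S(\mathcal L)\Theta^T)\preceq n\eta I,\qquad\mathbb EH^TH=nS(\mathcal L)\preceq n\eta I .\tag{4.5}$$

So (G3) gives

$$\mathbb E|\gamma|_\flat\lesssim\varepsilon\sqrt n,\qquad\mathbb E\|H(\gamma,\Theta)\|_2\lesssim\varepsilon\sqrt n .\tag{4.6}$$

The matrix $X=\Phi(g)$ has $\mathbb EX^TX=I$ and $\mathbb EXX^T=S(\mathcal L)$, and it belongs to the class of Lemma 3.2. Moreover $\|\hat X\|_2=\varphi(g)$, where

$$\varphi(p)=\eta^{-1/2}\max_{\|u\|=1}\|F(u)\Phi(p)\|_F .$$

Both $\|\Phi(\cdot)\|_2$ and $\varphi$ are $\sqrt\eta$-Lipschitz. By Lemma 3.2 and (G2), with $g_j^T$ the rows of $G$,

$$\mathbb E|G|_\sharp\lesssim\sqrt n,\qquad\mathbb E\max_j\varphi(g_j)\lesssim1 .\tag{4.7}$$

Finally, let $\Gamma$ be the group of signed permutation matrices of determinant one. It acts on matrices by left multiplication and on $\mathcal Y$ by permuting the components. The maps $r$, $H$, $P$ and the flow are equivariant, and all our norms are invariant.

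### 4.2. Good starting points.

**LEMMA 4.1.** *For a suitable absolute constant $K_0$, the set $\mathcal G$ of all $\Theta\in\mathrm{SO}(n)$ with*

$$|\Theta|_\sharp\le K_0,\qquad\mathbb E_\gamma|P_\Theta\gamma|_\sharp\le K_0\varepsilon\sqrt n,\qquad\|P_\Theta y\|_F\ge\tfrac54\|y\|\ \text{ for all }y\in\mathcal Y_0$$

*is compact, is $\Gamma$-invariant, and has measure at least $1/2$.*

*Proof.* Only the measure needs an argument. We show that each condition fails with probability at most $1/6$.

*First condition.* Put $f_{jl}=\Phi(\theta_j)^T\theta_l\in\mathbb R^N$ and

$$\nu=|\Theta|_\sharp+\sqrt n\max_j\varphi(\theta_j)+\sqrt{n/\eta}\,\max_{j,l}\|f_{jl}\| .$$

Apply Lemma 3.1 to $f(\Theta)=\Theta$. By (G1) and (4.7), the first two terms of $\nu$ have bounded means. Each $f_{jl}$ is centered, and $\|Df_{jl}\|_2\le2|\Theta|_\sharp/\sqrt n$. So Lemma 3.1 and (G2) give

$$\mathbb E\max_{j,l}\|f_{jl}\|\lesssim\frac{\sqrt N+\sqrt{\log n}}{n}\lesssim\sqrt{\eta/n}.$$

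Thus $\mathbb E\nu\lesssim1$, and Markov's inequality applies.

*Second condition.* Fix $\Theta$, and let $\Xi=P_\Theta\gamma$. Its rows are given by

$$\xi_j=\sqrt n\,\Phi(\theta_j)\gamma_j-\sqrt n\sum_l(f_{jl}^T\gamma_l)\theta_l .$$

We have

$$\mathbb E\|F(u)\xi_j\|^2\le4\eta\nu^2\|u\|^2,\qquad\mathbb E\,\xi_j\xi_j^T\preceq4\nu^2I,\qquad\mathbb E\,\Xi\Xi^T,\ \mathbb E\,\Xi^T\Xi\preceq4n\eta I .\tag{4.8}$$

For the first bound, the first term of $\xi_j$ contributes $n\|F(u)\Phi(\theta_j)\|_F^2\le\eta\nu^2\|u\|^2$, and the second term has covariance at most $\eta\nu^2I$. The other bounds follow from (4.4) and (4.5).

By (4.8), (G3) applies to each $\Phi(\xi_j)$ with $v\le4\eta\nu^2$. Together with (4.6), this gives $\mathbb E_\gamma|\Xi|_\sharp\lesssim\nu\varepsilon\sqrt n$. Markov's inequality applies again.

*Third condition.* We have $\|P_\Theta y\|_F^2=n\sum_{j\ne l}(\theta_j^TF(y_j-y_l)\theta_l)^2$. For $y\in\mathcal Y_0$, (3.1) gives

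$$\mathbb E\|P_\Theta y\|_F^2=\frac{2n^2}{(n-1)(n+2)}\|y\|^2\ge\frac{16}9\|y\|^2 .$$

Since $16/9>(5/4)^2$, it suffices to prove

$$\mathbb E\|P_\Theta^*P_\Theta-\mathbb EP_\Theta^*P_\Theta\|_2\lesssim\varepsilon .\tag{4.9}$$

By Lemma 3.1 and (G1), the left side is at most $Kn^{-1/2}\mathbb E\|\mathcal T\|_2$, where $\mathcal T=P_\Theta^*P'_\Theta[G]$.

Fix $\Theta$. For tangent $X$ we have $\langle X,P'_\Theta[G]y\rangle=\langle Z(y,X),G\rangle$, where

$$Z(y,X)=2H(y,X)-X\Theta^TH(y,\Theta)-H(y,\Theta)\Theta^TX .$$

Hence, for a unit vector $y\in\mathcal Y$,

$$\mathbb E_G\|\mathcal Ty\|^2=\mathbb E_\gamma\|Z(y,\Xi)\|_F^2,\qquad\mathbb E_G\|\mathcal T^*y\|^2=\mathbb E_\gamma\|Z(\gamma,P_\Theta y)\|_F^2 .$$

Both quantities are at most $Kn\eta\nu^2$. For the first, use (4.8) and $\|H(y,\Theta)\|_F\le\nu$. For the second, use (4.5), $\|P_\Theta y\|_F\le2\nu$ and $\mathbb E\|H(\gamma,X)\|_F^2\le n\eta\|X\|_F^2$. Since $\dim\mathcal Y\le n^2$, (G3) gives $\mathbb E_G\|\mathcal T\|_2\lesssim\nu\varepsilon\sqrt n$. This proves (4.9). □

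### 4.3. Sensitivity to the starting point.

Let $\Theta_t$ solve (4.2). Write $r_t=r(\Theta_t)$, $P_t=P_{\Theta_t}$ and $H_t=H(r_t,\Theta_t)$. We regard these as functions of $\Theta_0$, and $D$ now denotes differentiation in $\Theta_0$. Define

$$m_t=\min_{\tilde\Theta\in\mathcal G}|\Theta_0-\tilde\Theta|_\sharp+\int_0^t\big(|r_s|_\flat+\|H_s\|_2+|\dot\Theta_s|_\sharp\big)\,ds,\qquad\omega_t=e^{-t}+\int_0^te^{s-t}\dot m_s\,ds .$$

For each $t$, the function $m_t$ is Lipschitz and $\Gamma$-invariant.

**LEMMA 4.2.** *There is an absolute constant $\delta_0\in(0,1)$ such that the following holds at every $\Theta_0$ with $m_T\le\delta_0$. For $t\le T$ and $y\in\mathcal Y_0$, we have $\|P_ty\|_F\ge\|y\|$. For $t\le T$ and a standard Gaussian tangent vector $Q$,*

$$\begin{aligned}n^{-1/2}\,\mathbb E_Q|Dr_t[Q]|_\flat&\lesssim\varepsilon\omega_t,\\ n^{-1/2}\,\mathbb E_Q\|DH_t[Q]\|_2&\lesssim\varepsilon\omega_t+|r_t|_\flat,\\ n^{-1/2}\,\mathbb E_Q|D\dot\Theta_t[Q]|_\sharp&\lesssim(\varepsilon+m_t)\omega_t+|r_t|_\flat+\|H_t\|_2 .\end{aligned}\tag{4.10}$$

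*Moreover, $\|\nabla m_T\|_F\lesssim\sqrt{n\eta}$ if the gradient exists.*

*Proof.* Let $\tilde\Theta\in\mathcal G$ attain the minimum in $m_0$. Then $|\Theta_t-\tilde\Theta|_\sharp\le m_t$. By (4.4), we get $|\Theta_t|_\sharp\lesssim1$ and $\|P_t-P_{\tilde\Theta}\|_2\lesssim m_t$. For small $\delta_0$ this proves the first assertion.

For a tangent vector $Q$, put $Q_t=D\Theta_t[Q]$ and $w_t=Dr_t[Q]=P_t^*Q_t\in\mathcal Y_0$. Differentiation gives

$$\dot Q_t=-P_tw_t-P'_t[Q_t]r_t,\qquad\dot w_t=-P_t^*P_tw_t+P'_t[\dot\Theta_t]^*Q_t-P_t^*P'_t[Q_t]r_t .$$

By (4.4), $\langle Q_t,\dot Q_t\rangle\le-\|w_t\|^2+2\dot m_t\|Q_t\|_F^2$. Hence $\|Q_t\|_F\lesssim\|Q\|_F$. Again by (4.4), the last two terms of $\dot w_t$ have norm at most $K\dot m_t\|Q\|_F$. Since $\|P_tw_t\|_F\ge\|w_t\|$, Gronwall's inequality gives $\|w_t\|\lesssim\omega_t\|Q\|_F$.

Next,

$$\begin{aligned}DH_t[Q]&=H(w_t,\Theta_t)+H(r_t,Q_t),\\ D\dot\Theta_t[Q]&=-P_{\tilde\Theta}w_t-(P_t-P_{\tilde\Theta})w_t-P'_t[Q_t]r_t .\end{aligned}$$

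Consider first the terms $w_t$, $H(w_t,\Theta_t)$ and $P_{\tilde\Theta}w_t$. By (G1), we may replace $w_t$ by $K\omega_t\gamma$ in their expected norms. By (4.6) and the definition of $\mathcal G$, each is at most $K\varepsilon\omega_t\sqrt n$.

The three other terms are linear in $Q$. Their operator norms are at most constant multiples of $|r_t|_\flat$, $m_t\omega_t$ and $|r_t|_\flat+\|H_t\|_2$, respectively. Applying (G1) and (4.7) to them proves (4.10).

The same formulas bound the Euclidean norms of $Dr_t[Q]$, $DH_t[Q]$ and $D\dot\Theta_t[Q]$ by $K(\omega_t+\dot m_t)\|Q\|_F$. Since $\int_0^T\omega_t\,dt\le1+m_T\le2$, the gradient bound follows from (4.3). □

### 4.4. Convergence.

Let $\Theta_0$ be Haar distributed. The function $m_0$ vanishes on $\mathcal G$ and is $2\sqrt{n\eta}$-Lipschitz. Hence Lemma 3.1 gives

$$\tfrac12\mathbb Em_0\le\mathbb E|m_0-\mathbb Em_0|\lesssim\varepsilon .$$

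Fix $T$ and $0<\delta\le\delta_0/2$, and introduce the cutoff

$$\chi=\min\{1,\max\{0,2-m_T/\delta\}\}.$$

It is $\Gamma$-invariant. Almost everywhere, $\|\nabla\chi\|_F\lesssim\delta^{-1}\sqrt{n\eta}\,\mathbf 1_{\{m_T\le2\delta\}}$.

The variables $\chi H_t$ and $\chi\dot\Theta_t$ are centered, because $\Gamma$ can change the sign of any row. The variable $\chi r_t$ is centered too, because its components sum to zero and have equal means.

Apply Lemma 3.1 to these three variables, for $t\le T$. The terms in which $\chi$ is differentiated are at most a constant multiple of

$$e_t=\delta^{-1}\sqrt\eta\;\mathbb E\big[\mathbf 1_{\{m_T\le2\delta\}}\dot m_t\big],\qquad\text{where}\quad\int_0^Te_t\,dt\le2\varepsilon .$$

The other terms are bounded by (4.10). Substituting each of the three resulting inequalities into the later ones gives

$$\mathbb E[\chi\dot m_t]\lesssim\mathbb E[\chi(\varepsilon+m_t)\omega_t]+e_t .$$

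Where $\chi\ne0$, we have $\int_0^t\omega_s\,ds\le2$ and

$$\int_0^tm_s\omega_s\,ds\le\int_0^te^{-s}m_s\,ds+m_t^2\le\int_0^te^{-s}m_s\,ds+2\delta m_t .$$

Thus $u(t)=\mathbb E[\chi m_t]$ satisfies

$$u(t)\le K\Big(\varepsilon+\int_0^te^{-s}u(s)\,ds+\delta u(t)\Big),$$

with $K$ independent of $\delta$ and $T$. Fix $\delta$ as an absolute constant with $K\delta\le1/2$. Gronwall's inequality now gives $u(T)\lesssim\varepsilon$, uniformly in $T$.

It remains to remove the cutoff. Let $\bar m_T=\min\{m_T,\delta\}$ and $\psi(T)=\mathbb E\bar m_T$. Lemmas 3.1 and 4.2 give $\mathbb E|\bar m_T-\psi(T)|\lesssim\varepsilon$. Whenever $\psi(T)\le\delta/2$, it follows that

$$\mathbb P(m_T\ge\delta)\lesssim\varepsilon,\qquad\psi(T)\le u(T)+\delta\,\mathbb P(m_T\ge\delta)\lesssim\varepsilon .$$

For small $\varepsilon$, the inequality $\psi(T)\le\delta/2$ therefore implies $\psi(T)\le\delta/4$. The function $\psi$ is continuous and $\psi(0)\le\delta/4$, so these bounds hold for all $T$. Since $m_T$ increases with $T$, with probability at least $1-K\varepsilon$ we have $m_T<\delta$ for all $T$.

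On this event Lemma 4.2 gives $\|P_tr_t\|_F\ge\|r_t\|$. So, while $r_t\neq0$,

$$\frac d{dt}\|r_t\|=-\frac{\|P_tr_t\|_F^2}{\|r_t\|}\le-\|\dot\Theta_t\|_F\le-\|r_t\| .$$

The residual tends to zero, and the trajectory has length at most $\|r_0\|$. We have proved the following.

**THEOREM 4.3.** *Let $\mathcal L$ be a nonzero space of traceless symmetric matrices, and suppose that $\varepsilon\le c$ in (4.1). From a Haar distributed $\Theta_0$, with probability at least $1-K\varepsilon\ge1/2$, the flow (4.2) converges to a matrix $\Theta_\infty$ such that*

$$\operatorname{diag}(\Theta_\infty F\Theta_\infty^T)=0\ \text{ for all }F\in\mathcal L,\qquad\|\Theta_\infty-\Theta_0\|_F\le\|r(\Theta_0)\| .$$

## 5. Reduction of arbitrary weight matrices.

### 5.1. Lowering the leverage.

The first step below is a matrix analogue of the reweighting of leverage scores in [6].

**LEMMA 5.1.** *Let $\mathcal L$ be a space of symmetric $n\times n$ matrices with $\dim\mathcal L\le N$. Let $0<\eta\le1$ and $n\ge KN/\eta$. Then some subspace $W$ of codimension at most $N/\eta$ has $\eta(\mathcal L|_W)\le16\eta$.*

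*Proof. Step 1: a contraction.* We may assume $\mathcal L\neq\{0\}$. Let $\{M_i\}$ be a basis of $\mathcal L$. For $0<\tau<1$, minimize

$$\tfrac12\log\det\big[\operatorname{tr}(\Sigma M_i\Sigma M_k)\big]_{i,k}-\eta\log\det\Sigma\qquad\text{over }\ \tau^2I\preceq\Sigma\preceq I .$$

Write a minimizer as $T_\tau^2$ with $T_\tau\succ0$, and put $S_\tau=S(T_\tau\mathcal LT_\tau)$. A change of basis adds a constant to the objective, so we may take the matrices $T_\tau M_iT_\tau$ orthonormal. The derivative along $T_\tau(I+tvv^T)T_\tau$ at $t=0$ is then $v^TS_\tau v-\eta\|v\|^2$.

Small positive $t$ is feasible if $v\in\operatorname{range}(I-T_\tau)$. So $v^TS_\tau v\ge\eta\|v\|^2$ on this space. Since $\operatorname{tr}S_\tau\le N$, we get $\operatorname{rank}(I-T_\tau)\le N/\eta$. Small negative $t$ is feasible if $v=(T_\tau-\tau I)w$. So $v^TS_\tau v\le\eta\|v\|^2$ for every such $v$.

Let $\tau\to0$ along a sequence for which $T_\tau\to T$ and orthonormal bases of $T_\tau\mathcal LT_\tau$ converge. The limiting space contains $T\mathcal LT$. Therefore $v^TS(T\mathcal LT)v\le\eta\|v\|^2$ on the range of $T$. As $S(T\mathcal LT)$ vanishes on $\ker T$, we obtain

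$$0\preceq T\preceq I,\qquad s:=\operatorname{rank}(I-T)\le N/\eta,\qquad\eta(T\mathcal LT)\le\eta .$$

*Step 2: an isometry.* If $s=0$ we are done. Otherwise let $E=\operatorname{range}(I-T)$, and let $U:E\to E^\perp$ be a uniformly random isometric embedding. Put

$$p(U)=\max\{\|FU\|_F:F\in T\mathcal LT,\ \|F\|_F\le1\}.$$

For a standard Gaussian $n\times s$ matrix in place of $U$, the mean of $p$ is at most $K(\sqrt s+\sqrt N)$. This follows from (G2) and a $\frac12$-net with at most $5^N$ points. Lemma 3.1 on the rotation group of $E^\perp$, together with (G1), gives $\mathbb Ep(U)\lesssim\sqrt{N/(\eta n)}$. So we can choose $U$ with $p(U)\le1/10$.

Let $V=UE$, extend $U$ by zero on $E^\perp$, and put

$$R=I-\Pi_V+U(I-T^2)^{1/2}.$$

Then $R$ vanishes on $V$ and $\|R\|_2^2\le2$. Moreover, $TR$ is an isometry on $V^\perp$. Indeed, for $x\in E$ and $z\perp E+V$, it maps $x+z$ to the orthogonal sum $Tx+U(I-T^2)^{1/2}x+z$. Let $W=TR(V^\perp)$. It has codimension $s$, and $\mathcal L|_W$ has the same leverage as $R^T(T\mathcal LT)R$.

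The matrix $R-I$ has range in $V$ and norm at most $2$. Hence, for $F\in T\mathcal LT$,

$$\|R^TFR-F\|_F\le5\|F\Pi_V\|_F\le\tfrac12\|F\|_F .$$

For an orthonormal basis $\{F_i\}$ of $T\mathcal LT$, we also have $\sum_i(R^TF_iR)^2\preceq4\eta I$. Now apply (2.1) with $b=1/4$. □

### 5.2. Removing the dependence on the dimension.

**LEMMA 5.2.** *Let $\mathcal L$ be an $N$-dimensional space of traceless symmetric matrices, with $N\ge1$ and $\eta(\mathcal L)\le1$. Suppose that $\zeta=N^2n^{-1/10}\le c$. Then $\mathbb R^n$ is an orthogonal sum of subspaces $W_\pm$ of dimensions $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, such that each $\mathcal L|_{W_\pm}$ is traceless and $N$-dimensional, and*

$$\sqrt{\eta(\mathcal L|_{W_\pm})}\le\sqrt{\eta(\mathcal L)}+K\zeta .$$

*Proof.* Let $\{F_i\}$ be an orthonormal basis, and put $\tau=n^{-1/10}$. Write $F_i=F_i'+F_i''$, where $F_i'$ is the spectral part with eigenvalues of modulus above $\tau$. The ranges of the $F_i'$ span a space $E$ with $\dim E\le N/\tau^2$.

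Let $Z=\Theta^T\Delta\Theta$, where $\Theta$ is Haar distributed and $\Delta$ is a diagonal sign matrix of trace $0$ or $1$. For $\|X\|_F\le1$, the variable $\langle Z,X\rangle$ has mean $O(n^{-1/2})$. By (3.1) and polarization, $\operatorname{tr}(ZF_iZF_k)$ has mean $O(1/n)$. These variables have bounded gradients, so by Lemma 3.1 their absolute values have mean $O(n^{-1/2})$.

Let $Y$ be the orthogonal projection of $Z$ onto $\mathcal L$. Summing over bases of $\mathcal L$ and $E$, we find a $Z$ with $\|Y\|_F\lesssim\zeta$ and

$$\|\Pi_EZ\Pi_E\|_2\lesssim\zeta,\qquad|\operatorname{tr}(ZF^2)|+|\operatorname{tr}(ZFZF)|\lesssim\zeta\|F\|_F^2\quad(F\in\mathcal L).\tag{5.1}$$

Now run the double bracket flow [4]

$$\dot Z=\tfrac12[[Z,Y],Z]=ZYZ-Y,$$

with $Y$ the projection of the current $Z$. It preserves the spectrum of $Z$. While $Z$ is within $1/8$ of its initial value,

$$\langle Y,\dot Y\rangle=\operatorname{tr}(ZYZY)-\|Y\|_F^2\le-\tfrac12\|Y\|_F^2 .$$

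Since $\|\dot Z\|_F\le2\|Y\|_F$, the path has length $O(\zeta)$ and never leaves this neighborhood. Its limit $Z$ is orthogonal to $\mathcal L$ and still satisfies (5.1).

Let $W_\pm$ be the eigenspaces of this $Z$, and let $\Pi=(I\pm Z)/2$. For $F\in\mathcal L$ we have $\operatorname{tr}(\Pi F)=0$. By (5.1),

$$\|2\Pi F\Pi\|_F^2\ge(1-K\zeta)\|F\|_F^2,\qquad2\|\Pi\,\Pi_E\|_2^2\le1+K\zeta .$$

For symmetric $X_i$, the quantity $\|\sum_iX_i^2\|_2^{1/2}$ is the operator norm of $[X_1,\dots,X_N]$. Since $F_i'=\Pi_EF_i'\Pi_E$ and $\|F_i''\|_2\le\tau$, the triangle inequality gives

$$\Big\|\sum_i(2\Pi F_i\Pi)^2\Big\|_2^{1/2}\le(1+K\zeta)\big(\sqrt{\eta(\mathcal L)}+\sqrt N\tau\big)+2\sqrt N\tau .$$

An application of (2.1) completes the proof. □

**THEOREM 5.3.** *Let $\mathcal L$ be a space of traceless symmetric matrices with $\dim\mathcal L\le N$ and $\eta(\mathcal L)\le c/\log2N$. Then there is an orthonormal basis in which every element of $\mathcal L$ has zero diagonal.*

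*Proof.* We may assume $\dim\mathcal L=N\ge1$. Put $n_0=(K_1N^3)^{10}$. Apply Lemma 5.2 repeatedly to every block of dimension at least $n_0$. Along each chain of blocks the dimensions decrease geometrically, so the values of $\zeta$ sum to at most $K/(K_1N)$. For large $K_1$ and small $c$, the lemma remains applicable throughout.

Each final block has dimension $n'<n_0$ and leverage $\eta'$ with

$$\eta'\log n_0\lesssim\Big(\frac c{\log2N}+\frac1{K_1^2N^2}\Big)\log(K_1N^3).$$

Choosing $K_1$ large and then $c$ small makes this as small as we wish, uniformly in $N$. Since $n'\ge1/\eta'$, the quantity $(\log n')^2/n'$ is then small too. Apply Theorem 4.3 in each block and join the bases. □

### 5.3. Proofs of the main theorems.

Let $\mathcal M=\operatorname{span}\{I,M_1,\dots,M_N\}$. For a nonzero subspace $W$, let $\mathcal L_W$ be the space of traceless elements of $\mathcal M|_W$. Then $\dim\mathcal L_W\le N$ and $\eta(\mathcal L_W)\le\eta(\mathcal M|_W)$. The compression of $M_i$ to $W$ is a scalar matrix $\bar\lambda_iI$ plus an element of $\mathcal L_W$. So, in any orthonormal basis of $W$ in which $\mathcal L_W$ has zero diagonal, every basis vector has the same profile $\bar\lambda$, and $\bar\lambda$ does not depend on the basis.

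*Proof of Theorem 2.2.* The upper bound is trivial if $n\le KN\log2N$. Otherwise Lemma 5.1 gives a subspace $W$ of codimension $O(N\log2N)$ with $\eta(\mathcal L_W)\le c/\log2N$. Theorem 5.3 supplies the required basis of $W$. The lower bound is proved in Section 6.1. □

*Proof of Theorem 2.3.* Since $\operatorname{Sep}(BA)\le n$, we may assume that $n/(N\log n)$ exceeds a large constant. Lemma 5.1 then gives a subspace $W$ of dimension $k\ge n/2$, with $n-k\lesssim N\log n$, such that Theorem 4.3 applies to $\mathcal L_W$. (If $\mathcal L_W=\{0\}$, take $\Theta_\infty=\Theta_0$.)

Fix matrices $U$ and $U_\perp$ whose columns are orthonormal bases of $W$ and $W^\perp$. On the event $\Omega$ of Theorem 4.3, put

$$A=[\,U\Theta_\infty^T,\ U_\perp].$$

The first $k$ terms of (1.1) sum to $\kappa\bar\lambda_iUU^T$, and the others are fixed. Hence all these mixing matrices give the same data and the same $B$.

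Let $z_l^T$ be the rows of $BU$; they have norm at most one. For $\theta$ uniform on the unit sphere of $\mathbb R^k$, the standard cap bound $\mathbb P(|z_l^T\theta|>t)\le2e^{-kt^2/2}$ gives $\mathbb E\max_l(z_l^T\theta)^2\lesssim(\log n)/k$. With $\theta_j^T$ the rows of $\Theta_0$, on $\Omega$ we have

$$\operatorname{Sep}(BA)\le(n-k)+2\sum_{j\le k}\max_l(z_l^T\theta_j)^2+2\|r(\Theta_0)\|^2 .$$

By (3.1), $\mathbb E\|r(\Theta_0)\|^2\le2N$. The right side is therefore a nonnegative variable with mean $O(N\log n)$. Since $\mathbb P(\Omega)\ge1/2$, it is $O(N\log n)$ at some point of $\Omega$. □

## 6. Examples.

### 6.1. Example 1: Hankel weights.

We use the classical polynomial multiplication map. Let $m=\min\{n,\lceil N/2\rceil\}$. For $i\le2m-1$, define $M_i$ by letting $x^TM_ix$ be the coefficient of $t^{i-1}$ in

$$(x_1+x_2t+\dots+x_mt^{m-1})^2 .$$

Set any remaining weights to zero. If two vectors have the same profile, their first $m$ coordinates agree up to one common sign. The first $m$ rows of an orthogonal matrix have rank $m$, so its columns have at least $m$ distinct profiles. At most $n-m+1$ columns can therefore share a profile. This proves the lower bound in Theorem 2.2.

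Each class of equal profiles spans a joint eigenspace of the $C_i$. An exact orthogonal joint diagonalizer $B$ has a row in each of these spaces, so each class contributes at least $1$ to $\operatorname{Sep}(BA)$. Thus $\operatorname{Sep}(BA)\ge m$ for every orthogonal $A$. For $N<2n$, Theorem 2.3 is therefore optimal up to the factor $\log n$. With $N=2n-1$, all the sources are separated.

### 6.2. Example 2: random weights.

Let $M_i=(G_i+G_i^T)/2$, with independent standard Gaussian matrices $G_i$. For each fixed orthogonal $A$, the vectors $\lambda(a_j)$ are independent and standard Gaussian. By the cap bound, the set $\{C_1,\dots,C_N\}$ has $|\rho|\le1/2$ with probability at least $1-n^2e^{-N/8}$.

So $N=\lceil24\log n\rceil$ random weights serve any given mixture with high probability, in agreement with [1, Section 4.4.1]. By Theorem 2.2, however, every realization of these weights has a mixture in which all but $O(\log n\log\log n)$ sources share one profile.

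## 7. Conclusions.

For a given orthogonal mixture in the model of Section 1.1, logarithmically many random fourth-order cumulant matrices make JD well conditioned. A prescribed family that must serve all such mixtures needs at least $cn/\log n$ matrices even to recover half of the sources approximately, while $2n-1$ matrices recover all of them exactly. The cause is that $N$ arbitrary quadratic forms are simultaneously constant on all but $O(N\log2N)$ vectors of some orthonormal basis. We have not estimated the absolute constants, and we do not determine whether the logarithmic factors in Theorems 2.2 and 2.3 are necessary.
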